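# Minimax Redundancy Coding for the Variational Distance Class: NP-Hardness and the Limits of Merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** For sources in a total variational distance ball, the minimax average length code is given by waterfilling, and it has been suggested that the method carries over to redundancy pay-offs. We show that, unless P = NP, no efficient exact method exists for two of them. Fix any rational radius in $(0,2)$, and take either the average redundancy or the exponential redundancy with a fixed positive rational parameter. Finding a real-valued code within $\varepsilon$ of the minimax redundancy is then NP-hard when $\varepsilon$ is given in binary. We give an algorithm whose running time is $1/\varepsilon$ times a polynomial in the input length, and show that the exponent of $1/\varepsilon$ is optimal under the Strong Exponential Time Hypothesis. For the average redundancy we also construct nominal distributions on $n$ symbols whose optimal code, as a function of the radius, has $2^{\Omega(n)}$ pieces. For the average length there are at most $n$. Finally, at a fixed radius, the problem with integer lengths is solvable in quasi-polynomial time, although its real-valued relaxation is NP-hard.

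## I. Introduction

A lossless code for a class of sources can be judged by its worst codeword length or by its worst redundancy. The usual redundancy pay-offs are the average redundancy [2], the maximal pointwise redundancy [4], and the exponential redundancy [5], which interpolates between them. For a class given as a finite list, the minimax average redundancy is a channel capacity and can be computed by convex optimization [3]. A class with a short description may, however, have exponentially many extreme members.

This paper concerns the class of all distributions within total variational distance $R$ of a nominal distribution $\mu$ on $n$ symbols. Charalambous, Charalambous and Loyka [1] found the real-valued code of minimax average length for this class. Its weights are obtained by cutting $\mu$ at two water levels. As $R$ grows the weights move linearly and merge, so the whole solution has at most $n$ pieces, and for sorted $\mu$ it is computed in $O(n)$ operations. In their conclusions they suggest that essentially the same method handles the average, exponential and pointwise redundancies.

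Several results support this suggestion. Linear functionals [7] and the entropy [6] have explicit extrema over the ball. Baer, Rezaei and Charalambous [8] observed that the minimax pointwise redundancy code has weights proportional to $\min\{1,\mu(x)+R/2\}$. They also noted that, for a relative entropy ball in place of the total variational ball, the real-valued average redundancy problem is solved by the centre of the ball. We know of no earlier complexity result for the two remaining pay-offs on the total variational ball.

The closest lower bounds are those of Kovačević, Stanojević and Šenk [9], who proved that minimizing entropy and maximizing divergence over suitable polytopes, such as sets of couplings, are NP-hard. We use their idea that entropy penalizes the splitting of a probability mass, and so detects subset sums. Subset sums of the nominal distribution also appear in the refined Pinsker inequality of [10]. These results concern a single optimization over sources. They do not imply hardness of a minimax problem, since the optimal code could avoid all the hard inner problems. We therefore have to control the optimal code itself.

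Our contributions are as follows. In items 1, 2 and 4, the radius $R\in(0,2)$ and the parameter $t\ge0$ of the pay-off are arbitrary fixed rationals, and $t=0$ is the average redundancy.

1. Computing the minimax redundancy, or a real-valued code attaining it, to an accuracy $\varepsilon$ given in binary is NP-hard (Theorem 1).
2. Both tasks take time $1/\varepsilon$ up to factors polynomial in the input length (Theorem 3). The exponent $1$ cannot be lowered under the Strong Exponential Time Hypothesis, SETH (Theorem 1).
3. For $t=0$, the optimal weights can form a staircase in $R$ with $2^{\Omega(n)}$ steps (Theorem 2). This obstruction to a merging rule needs no complexity assumption.
4. With integer lengths the problem is solvable in time $n^{O(\log n)}$, up to factors polynomial in the input length (Theorem 4).

Section II formulates the problems, Section III gives the results, Section IV gives an example, and Section V concludes. The lemmas and the algorithmic results are proved in the Appendix.

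## II. Problem Formulation

Let $\Sigma$ be an alphabet of $n\ge2$ symbols, let $\mathbb P(\Sigma)$ be the set of distributions on it, and let $e_x$ be the point mass at $x$. For $\mu\in\mathbb P(\Sigma)$ and $R\in(0,2)$, put $\alpha=R/2$ and
$$\mathbb B_\mu(R)=\Big\{\nu\in\mathbb P(\Sigma):\sum_x|\nu(x)-\mu(x)|\le R\Big\}.$$

A real-valued $D$-ary code with lengths $l(x)$ is identified with its weights $q(x)=D^{-l(x)}$. Thus a *code* is a positive vector $q$ with $\sum_x q(x)\le1$. It is an *integer code* if all the lengths are integers.

In nats, the redundancy of symbol $x$ under the source $\nu$ is $\ln(\nu(x)/q(x))$. The average and exponential redundancies are
$$\mathbb D_1(\nu\|q)=\sum_x\nu(x)\ln\frac{\nu(x)}{q(x)},\qquad 
\mathbb D_{1+t}(\nu\|q)=\frac1t\ln\sum_x\nu(x)\Big(\frac{\nu(x)}{q(x)}\Big)^t\quad(t>0).$$
These are Rényi divergences [11], and the pointwise redundancy is their limit as $t\to\infty$. Define
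$$F(q)=\max_{\nu\in\mathbb B_\mu(R)}\mathbb D_{1+t}(\nu\|q),\qquad C=\min_qF(q).$$
The uniform code shows that $0\le C\le\ln n$.

In the following problems $D\ge2$, $R\in(0,2)$ and $t\ge0$ are fixed, with $R$ and $t$ rational. Constants and polynomials may depend on them. The input is a rational $\mu$ and a rational $\varepsilon\in(0,1)$, of total bit length $L$.

**Problem 1.** (a) Compute $C$ to within $\varepsilon$. (b) Find a rational code $q$ with $F(q)\le C+\varepsilon$.

**Problem 2.** Find an integer code whose pay-off $F$ is within $\varepsilon$ of the least pay-off of any integer code.

SUBSET SUM asks whether some subset of $r$ given positive integers has sum $T$. It is NP-complete [12]. Abboud, Bringmann, Hermelin and Shabtay [13] proved that, under SETH, for every $\delta>0$ there is a $\delta'>0$ such that it cannot be solved in time $O(T^{1-\delta}2^{\delta' r})$.

## III. Main Results

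### A. Equivalent Pay-off and Extreme Sources

Let $g(u)=\int_1^u v^{t-1}\,dv$. Thus $g(u)=\ln u$ for $t=0$, and $g(u)=(u^t-1)/t$ otherwise. With the convention $0\cdot g(0)=0$, put
$$\Phi(\nu,q)=\sum_x\nu(x)\,g\Big(\frac{\nu(x)}{q(x)}\Big),\qquad G(q)=\max_{\nu\in\mathbb B_\mu(R)}\Phi(\nu,q),\qquad G^*=\min_qG(q).$$
Then $G(q)=g(e^{F(q)})$, so $F$ and $G$ have the same minimizers. On $[0,1+\ln n]$ the map $y\mapsto g(e^y)$ has slope between $1$ and $(en)^t$. Near the optimum, errors in $F$ and in $G$ therefore agree up to a polynomial factor.

The function $\Phi$ is strictly convex in $\nu$ and convex in $q$. Direct calculation gives
$$g(uv)=g(u)+u^tg(v),\tag{1}$$
$$\frac{\partial\Phi}{\partial q(x)}=-\Big(\frac{\nu(x)}{q(x)}\Big)^{1+t},\qquad \sum_xq(x)\Big(\frac{\nu(x)}{q(x)}\Big)^{1+t}=1+t\,\Phi(\nu,q).\tag{2}$$

**Lemma 1.** *Let $q$ be a code.*

1. *Every maximizer of $\Phi(\cdot,q)$ over $\mathbb B_\mu(R)$ is an extreme point. Every extreme point $\nu$ has a symbol $i$, its* receiver, *such that $\nu(i)=\min\{1,\mu(i)+\alpha\}$ and $\nu(x)\le\mu(x)$ for $x\ne i$. At most one symbol satisfies $0<\nu(x)<\mu(x)$.*
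2. *For every $x$, $F(q)\ge\alpha\ln(1/q(x))-\ln2$.*

*Proof.* See Appendix A-A.

A worst source thus erases some symbols, erases at most one more in part, and gives the mass to one symbol. We next construct nominal distributions for which the partial erasure determines the optimal code.

### B. Balanced Erasures and the Lower Bound

Take a set $J$ of *core* symbols with positive integer sizes $w_j$ of total $W$, a set $\Lambda$ of $N$ *light* symbols, and $\gamma\in(0,1)$. On $\Sigma=J\cup\Lambda$ define
$$\mu(j)=(1-\gamma)\frac{w_j}{W}\quad(j\in J),\qquad \mu(x)=m:=\frac\gamma N\quad(x\in\Lambda).\tag{3}$$
Parametrize the radius by $\beta\in(0,1)$ through
$$s=\gamma+\beta(1-\gamma),\qquad \alpha=s-m.\tag{4}$$
Note that $s\ge\beta$, $s\ge\gamma$ and $1-s=(1-\beta)(1-\gamma)$. Throughout, $N$ is taken so large that
$$\omega:=\big((1-\beta)N\big)^{1/(1+t)}\ \ge\ \frac{15}{\min_{j\in J}\mu(j)}.\tag{5}$$

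Write $w(S)=\sum_{j\in S}w_j$, and call $S\subseteq J$ *exact* if $w(S)=\beta W$. For an exact $S$ and $i\in\Lambda$, let $\nu_{i,S}$ equal $s$ at $i$, equal $\mu$ on $J\setminus S$, and vanish elsewhere. This source lies in the ball. A random exact set is *balanced* if it contains each core symbol with probability $\beta$.

The candidate code and its candidate pay-off are
$$q^\circ(j)=\frac{\mu(j)}a\quad(j\in J),\qquad q^\circ(x)=\frac{s}{a\omega}\quad(x\in\Lambda),\qquad a=1-\gamma+\frac{Ns}\omega,$$
$$U=s\,g(a\omega)+(1-s)\,g(a).$$
The weights $q^\circ$ sum to $1$, and $\Phi(\nu_{i,S},q^\circ)=U$. Since $1\le\omega\le(1-\beta)N$, we have $a\ge1$. Since $\omega^t=(1-\beta)N/\omega$, we also have
$$1+tU=(1-\beta)a^{1+t}.\tag{6}$$

**Lemma 2.** *Let $\nu$ be an extreme point of the ball with receiver $i$, and let $\lambda=\beta/(2(1+t))$.*

1. *If $i\in J$, then $\Phi(\nu,q^\circ)\le U-s$.*
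2. *If $i\in\Lambda$, then $\Phi(\nu,q^\circ)\le U-\lambda\rho(\nu)$, where*
$$\rho(\nu)=\sum_{x\in\Lambda\setminus\{i\}}\nu(x)+\sum_{j\in J}\min\{\nu(j),\mu(j)-\nu(j)\}.$$
*Moreover, the set $S(\nu)=\{j\in J:\nu(j)<\mu(j)/2\}$ satisfies $(1-\gamma)\,|w(S(\nu))/W-\beta|\le\rho(\nu)$.*

*Consequently,*
$$G(q^\circ)\le U-\lambda(1-\gamma)\min_{S\subseteq J}\Big|\frac{w(S)}W-\beta\Big|,\tag{7}$$
*and the only sources in the ball with $\Phi(\nu,q^\circ)=U$ are the $\nu_{i,S}$.*

*Proof.* See Appendix A-B.

**Lemma 3.** *Let $S$ be a balanced random exact set, and let $i$ be uniform on $\Lambda$ and independent of $S$. Then $\mathbb E\,\Phi(\nu_{i,S},q)\ge U$ for every code $q$. Hence $q^\circ$ is optimal and $G^*=U$.*

*Proof.* See Appendix A-C.

Lemma 3 is the usual least favourable prior argument [3], [11]. In the reduction below, exact sets always exist, and the hard question is whether they can be balanced. The exact sets that are known in advance let us read the answer from a nearly optimal code without evaluating $F$.

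**Theorem 1.** *Fix rationals $R\in(0,2)$ and $t\ge0$. Each of Problems 1(a) and 1(b) is NP-hard. Under SETH, neither can be solved in time $\varepsilon^{-(1-\delta)}L^{O(1)}$ for any $\delta>0$. Both statements hold even if every nominal probability is at least $c/n$, for a constant $c>0$ depending only on $R$.*

*Proof.* **Step 1: a partition instance with comparable sizes.** Take a SUBSET SUM instance with $r$ integers of total $A$ and target $T$. We may assume that each integer is at most $T$ and that $T\le A$.

Append the integers $2A-T$ and $A+T$. This gives a list $b_1,\dots,b_{r+2}$ of total $M=4A$. In a split of this list into two parts of equal sum, the two new integers must be separated. So such a split exists exactly when the original instance is positive.

Now form $2(r+2)$ *items*: one of size $M+b_h$ for each $h$, and $r+2$ of size $M$. Their total size is $2B$, where $B=(r+2)M+M/2$. If a set of items has size $B$, reduction modulo $M$ shows that its $b_h$ sum to $M/2$. Conversely, any set of $b_h$ with sum $M/2$ can be padded with items of size $M$ to reach size $B$. Hence some set of items has size $B$ exactly when the instance is positive.

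**Step 2: the nominal distribution.** Fix $k\ge1$ with $\beta:=2/(2k+3)<\alpha$. The core consists of the items, a symbol $z$ of size $B$, and $k$ *fillers* of size $2B$. Thus $W=(2k+3)B=O(r^2T)$ and $\beta W=2B$.

For $N\ge2/(1-\alpha)$, put
$$\gamma=\frac{\alpha-\beta}{1-\beta-1/N}.$$
Then (4) holds, $\gamma\ge\alpha-\beta$, and $1-\gamma\ge(1-\alpha)/2$. Every core size is at least $M$, so every core probability is $\Omega(1/r)$. We can therefore satisfy (5) with $N$ polynomial in $r$. Light probabilities are at least $(\alpha-\beta)/n$, and core probabilities are at least $15/n$ by (5).

**Step 3: positive instances have $G^*=U$.** Let $I$ and $I'$ be complementary sets of items, each of size $B$. Choose each single filler with probability $\beta$. Choose each of the sets
$$I\cup I',\qquad I\cup\{z\},\qquad I'\cup\{z\}$$
with probability $\beta/2$. The probabilities sum to $1$, all these sets are exact, and every core symbol is covered with probability $\beta$. Lemma 3 gives $G^*=U$.

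**Step 4: negative instances have $G^*\le U-\Delta$, where $1/\Delta\le W\,\mathrm{poly}(n)$.** In a negative instance no exact set contains $z$. We improve $q^\circ$ by shortening the codeword of $z$. Let
$$q^\tau=(1-\tau)q^\circ+\tau e_z,\qquad 0\le\tau\le\tfrac12 .$$
All entries of $q^\tau$ are at least $1/\mathrm{poly}(n)$. By (2), the first two derivatives of $\tau\mapsto\Phi(\nu,q^\tau)$ are bounded in absolute value by a fixed polynomial $P=P(n)\ge1$, uniformly in $\nu$. Put
$$\rho_0=\frac{\beta(1-\gamma)}{2(1+t)W},\qquad \eta=\lambda\rho_0,\qquad \tau=\frac\eta{2P}.$$
Note that $\eta\le\beta\le s$. Let $\nu$ be an extreme point of the ball.

Suppose first that $\Phi(\nu,q^\circ)\le U-\eta$. Then
$$\Phi(\nu,q^\tau)\le U-\eta+P\tau=U-\eta/2 .$$

Otherwise, Lemma 2 shows that the receiver is light and that $\rho(\nu)<\rho_0$. It follows that $|w(S(\nu))-2B|<1$. So $S(\nu)$ is exact, and $z\notin S(\nu)$. Therefore $\mu(z)-\nu(z)\le\rho(\nu)<\rho_0$.

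Since $\mu(z)\ge(1-\gamma)/W$, the ratio $u=\nu(z)/\mu(z)$ is at least $1-\beta/(2(1+t))$. Bernoulli's inequality gives $u^{1+t}\ge1-\beta/2$. By (2), (6) and $\Phi(\nu,q^\circ)\le U$,
$$\frac{d}{d\tau}\Phi(\nu,q^\tau)\Big|_{\tau=0}=1+t\Phi(\nu,q^\circ)-(au)^{1+t}\le a^{1+t}\big(1-\beta-u^{1+t}\big)\le-\frac\beta2 .$$
Hence
$$\Phi(\nu,q^\tau)\le U-\frac{\beta\tau}2+\frac{P\tau^2}2\le U-\frac{\beta\tau}4 .$$

In both cases $\Phi(\nu,q^\tau)\le U-\Delta$ with $\Delta=\beta\tau/4$. By Lemma 1, $G^*\le U-\Delta$.

**Step 5: reading off the answer.** Take $\varepsilon=1/(W\,\mathrm{poly}(n))$ so small that an error $\varepsilon$ in $F$ causes an error of at most $\beta\Delta/4$ in $G$. A solution of Problem 1(a) then decides the instance, by comparison with the explicit number $U$.

Suppose instead that we have a solution $q$ of Problem 1(b), so that $G(q)\le G^*+\beta\Delta/4$. Let $S_0$ consist of one filler, and define
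$$\Psi(q)=\frac1N\sum_{i\in\Lambda}\Phi(\nu_{i,S_0},q).$$
In a negative instance, $\Psi(q)\le G(q)\le U-3\Delta/4$.

In a positive instance, the balanced set of Step 3 equals $S_0$ with probability $\beta$. Lemma 3 gives
$$U\le\beta\Psi(q)+(1-\beta)G(q)\le\beta\Psi(q)+(1-\beta)\Big(U+\frac{\beta\Delta}4\Big),$$
so $\Psi(q)\ge U-\Delta/4$. The numbers $\Psi(q)$ and $U$ can be computed to within $\Delta/10$ in polynomial time, and this decides the instance.

The reduction has $L=\mathrm{poly}(r,\log T)$ and $1/\varepsilon\le T\,\mathrm{poly}(r)$. This proves NP-hardness. An algorithm with running time $\varepsilon^{-(1-\delta)}L^{O(1)}$, where we may assume $\delta<1$, would solve SUBSET SUM in time $T^{1-\delta/2}\mathrm{poly}(r)$. By [13], this is impossible under SETH. ∎

**Remark 1.** The endpoints of the ranges in Theorem 1 are easy. At $R=0$ the optimal weights are $\mu$, at $R=2$ they are uniform, and at $t=\infty$ they are given by the formula of [8] quoted in Section I.

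### C. Optimal Weights as a Function of the Radius

We now take $t=0$ and let $R$ vary. In this case $\Phi=\mathbb D_1$, and the quantities above become
$$q^\circ(j)=(1-\beta)\mu(j),\qquad q^\circ(x)=\frac sN\quad(x\in\Lambda),\qquad U=s\ln N-(1-s)\ln(1-\beta).\tag{8}$$
The next lemma provides a core that is balanced at exponentially many radii.

**Lemma 4.** *Let $k\ge1$. Let $J$ have nine symbols of size $2^k+2^h$ for each $h=0,\dots,k-1$, and $3(k+2)$ symbols of size $2^k$. For every integer $T\in[W/3,2W/3]$ there is a balanced random exact set for $\beta=T/W$.*

*Proof.* See Appendix A-D.

**Theorem 2.** *Let $t=0$. For every $k\ge1$ there are a positive nominal distribution on $n=O(k)$ symbols and $2^k$ disjoint intervals of radii, each of positive length, with the following properties.*

1. *On each interval the optimal code is unique and does not depend on $R$.*
2. *Different intervals have different optimal codes.*
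3. *At the right endpoint of each interval, $C$ is not differentiable in $R$.*

*In particular, a description of the optimal weights that is piecewise linear, or even piecewise real-analytic, in $R$ needs $2^{\Omega(n)}$ pieces.*

*Proof.* Use the core of Lemma 4, so that $|J|=12k+6$. Take $\gamma=1/2$ and $N=240|J|$. Every core probability is at least $1/(4|J|)$, so (5) holds for all $\beta\le3/4$. Since $W\ge18\cdot2^k$, there are at least $2^k$ integers $T$ in $[W/3,2W/3]$.

Fix one of them, and let $\beta_0=T/W$. Let $\alpha_0$, $s$ and $q^\circ$ be the corresponding values in (4) and (8). Keeping $q^\circ$ fixed, we reduce $\alpha$ to $\alpha_0-d$ for small $d>0$, and determine the worst sources.

At $d=0$ the maximizers of $\mathbb D_1(\cdot\|q^\circ)$ are exactly the $\nu_{i,S}$, by Lemma 2. By compactness and continuity, for all sufficiently small $d$ every maximizer $\nu$ is within $\frac12\min_x\mu(x)$ of some $\nu_{i,S}$ in every coordinate. By Lemma 1, $\nu$ is an extreme point. Its receiver must be $i$, so $\nu(i)=s-d$.

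The mass of $\nu$ outside $i$ is $\mu(J\setminus S)+d$. Hence $\nu(p)>0$ for some $p\in S\cup(\Lambda\setminus\{i\})$. By closeness, $\nu(p)<\mu(p)$, so $p$ is the one partly erased symbol. Closeness then fixes all the other coordinates, and
$$\nu=\nu_{i,S}+d(e_p-e_i).\tag{9}$$
The redundancy of this source is
$$(s-d)\ln\frac{(s-d)N}s-(1-s)\ln(1-\beta_0)+d\ln\frac d{q^\circ(p)} .$$
It does not depend on $i$ or $S$. By (5), $q^\circ(p)$ is smallest when $p$ is light. For $d\le m$, all sources (9) with $p$ light lie in the smaller ball, so they are all maximizers.

Choose $(i,p)$ uniformly among the ordered pairs of distinct light symbols, and independently choose a balanced $S$. The mean of the random source (9) is $q^\circ$. For every code $q$, therefore,
$$F(q)\ge\mathbb E\,\mathbb D_1(\nu\|q)=\mathbb E\,\mathbb D_1(\nu\|q^\circ)+\mathbb D_1(q^\circ\|q)=F(q^\circ)+\mathbb D_1(q^\circ\|q).$$
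The same calculation applies at $d=0$. So $q^\circ$ is the unique optimal code for all $\alpha$ in some interval $[\alpha_0-d_0,\alpha_0]$ with $d_0>0$. Different values of $T$ give different codes in (8), so the intervals are disjoint. This proves 1 and 2.

For 3, note that $U$ is a smooth function of $\beta$, and that $\beta$ is affine in $R$. For $|\beta-\beta_0|\le1/(2W)$, inequality (7) gives
$$C\le U(\beta)-\frac{|\beta-\beta_0|}{16},$$
with equality at $\beta_0$ by Lemma 3. Hence $C$ is not differentiable at $\beta_0$.

Finally, an analytic piece that overlaps one of the intervals in a set of positive length is constant. It cannot overlap a second interval in this way, so at least $2^k$ pieces are needed. ∎

### D. Algorithms for Computing the Weights

The next theorem matches the lower bound of Theorem 1. The algorithm rounds the nominal distribution, finds worst sources by the knapsack recursion, and uses them as cuts in the ellipsoid method.

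**Theorem 3.** *For fixed rationals $R\in(0,2)$ and $t\ge0$, Problems 1(a) and 1(b) can be solved in time $\varepsilon^{-1}L^{O(1)}$.*

*Proof.* See Appendix A-E.

Real-valued lengths are usually introduced to simplify the computation. At high accuracy they have the opposite effect here. A good integer code has only $O(\log n)$ distinct lengths, and among symbols of equal length a worst source erases the least probable ones first. When all lengths are equal, this is the rule for minimizing entropy over the ball in [6].

**Theorem 4.** *For fixed $D\ge2$ and fixed rationals $R\in(0,2)$ and $t\ge0$, Problem 2 can be solved in time $n^{O(\log n)}L^{O(1)}$. Hence it is not NP-hard unless every problem in NP can be solved in quasi-polynomial time.*

*Proof.* See Appendix A-F.

## IV. Illustrative Example

Take $t=0$, $\gamma=\beta=1/2$ and $N=360$. Then $s=3/4$ and $R=3/2-1/360$, and
$$U=\tfrac34\ln360+\tfrac14\ln2\approx4.588\text{ nats}.$$
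We compare two cores with three symbols and $W=6$. Condition (5) holds for both.

For sizes $(1,2,3)$, the first two symbols form an exact set, and so does the third. A fair choice between these sets is balanced, so $C=U$. The optimal weights are $(1/24,1/12,1/8)$ on the core and $1/480$ on each light symbol.

For sizes $(2,2,2)$, there is no exact set. Inequality (7) gives $C\le U-1/48$.

The minimax average length code of [1] does not see this difference. At this radius all its weights have merged, and it is the uniform code in both cases. In the first case its worst redundancy is about $5.88$ nats.

## V. Conclusions

The solution of [1] for the average length has a counterpart for the pointwise redundancy [8]. Unless P = NP, it has no efficient exact counterpart for the average redundancy or for an exponential redundancy with fixed positive rational parameter, at any fixed rational radius in $(0,2)$. For the average redundancy, the optimal weights can also change regime exponentially often as the radius varies.

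The hardness concerns high accuracy. Accuracy $\varepsilon$ costs $1/\varepsilon$ up to factors polynomial in the input length, and under SETH this exponent is optimal. We have not treated negative parameters $t$, and we leave open whether Problem 2 has a polynomial-time algorithm.

## Appendix A. Proofs

### A. Proof of Lemma 1

Maximizers are extreme points because $\Phi$ is strictly convex in $\nu$. Let $\nu$ be an extreme point.

If its distance from $\mu$ is less than $R$, it is an extreme point $e_i$ of the simplex. Then $\mu(i)+\alpha>1$, and the claim holds.

Otherwise $\sum_x(\nu(x)-\mu(x))^+=\alpha$. If two symbols had $\nu(x)>\mu(x)$, a small mass could be moved between them in either direction without leaving the ball. The same is true if two symbols had $0<\nu(x)<\mu(x)$. Either case contradicts extremality, which proves part 1.

For part 2, the source $\nu=(1-\alpha)\mu+\alpha e_x$ is in the ball and has $\nu(x)\ge\alpha$. Jensen's inequality and the log-sum inequality give
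$$\mathbb D_{1+t}(\nu\|q)\ge\mathbb D_1(\nu\|q)\ge\nu(x)\ln\frac1{q(x)}-\ln2 .\qquad∎$$

### B. Proof of Lemma 2

For $x\ne i$, put $u_x=\nu(x)/(a\,q^\circ(x))$. If $x$ is a core symbol, then $u_x=\nu(x)/\mu(x)\le1$. If $x$ is light, then
$$u_x\le\frac{m\omega}s\le\frac{\gamma(1-\beta)}s\le1-\beta .$$

*Part 1.* Let $v=\nu(i)$ and $y=1+s/\mu(i)$, so that $1\le v/\mu(i)\le y$. Since every $u_x\le1$, identity (1) gives
$$\Phi(\nu,q^\circ)\le g(a)+a^t\,v\,g\big(v/\mu(i)\big),\qquad U=g(a)+a^ts\,g(\omega).$$
We have $g(y)\le(y-1)y^t$, and $g(ey)-g(y)=y^tg(e)\ge y^t$. Hence
$$v\,g\big(v/\mu(i)\big)\le\big(s+\mu(i)\big)g(y)\le s\big(g(y)+y^t\big)\le s\,g(ey).$$
Also $y\le2/\mu(i)$ and $2e^2<15$, so (5) gives $\omega\ge e^2y$. Thus $g(\omega)\ge g(ey)+1$, and $U-\Phi(\nu,q^\circ)\ge a^ts\ge s$.

*Part 2.* Here $\nu(i)=s$. By (1),
$$U-\Phi(\nu,q^\circ)=-a^t\sum_{x\ne i}\nu(x)g(u_x).$$
For $0<u\le1$,
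$$-g(u)\ge\int_u^1v^t\,dv\ge\frac{1-u}{1+t}.$$
A light symbol therefore contributes at least $\beta\nu(x)/(1+t)$. A core symbol contributes at least
$$\frac{\mu(x)u_x(1-u_x)}{1+t}\ge\frac{\min\{\nu(x),\mu(x)-\nu(x)\}}{2(1+t)}.$$
Summing gives $U-\Phi(\nu,q^\circ)\ge\lambda\rho(\nu)$.

Now set $\nu$ to zero on $S(\nu)\cup(\Lambda\setminus\{i\})$, and raise it to $\mu$ on $J\setminus S(\nu)$. This changes the mass outside $i$ by at most $\rho(\nu)$. That mass is $(1-\gamma)(1-\beta)$ before the change and $(1-\gamma)(1-w(S(\nu))/W)$ after it. This proves the bound on $w(S(\nu))$.

Inequality (7) follows from Lemma 1 and $s\ge\lambda$. If $\Phi(\nu,q^\circ)=U$, then $\nu$ is a maximizer, its receiver is light, and $\rho(\nu)=0$. So $\nu=\nu_{i,S}$ with $S$ exact. ∎

### C. Proof of Lemma 3

By balance,
$$\mathbb E\,\Phi(\nu_{i,S},q)=\frac sN\sum_{x\in\Lambda}g\Big(\frac s{q(x)}\Big)+(1-\beta)\sum_{j\in J}\mu(j)\,g\Big(\frac{\mu(j)}{q(j)}\Big).$$
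This function is convex in $q$ and equals $U$ at $q^\circ$. Its partial derivatives at $q^\circ$ are $-(a\omega)^{1+t}/N$ on $\Lambda$ and $-(1-\beta)a^{1+t}$ on $J$. These coincide, by the definition of $\omega$. Therefore
$$\mathbb E\,\Phi(\nu_{i,S},q)\ge U+(1-\beta)a^{1+t}\Big(1-\sum_xq(x)\Big)\ge U .$$
So $G^*\ge U$, while $G(q^\circ)\le U$ by (7). ∎

### D. Proof of Lemma 4

Describe a subset of $J$ by its count vector $X=(X_0,\dots,X_{k-1},X_*)$. Here $X_h$ counts the symbols of size $2^k+2^h$, and $X_*$ counts those of size $2^k$. Total size is a linear function of $X$, which we extend to $\mathbb R^{k+1}$. Let $f_0,\dots,f_{k-1},f_*$ be the coordinate vectors.

The integer vectors
$$v_h=2f_h-f_{h+1}-f_*\quad(0\le h\le k-2),\qquad v_{k-1}=2f_{k-1}-3f_*$$
have total size zero and are linearly independent. They therefore span the kernel of the size function.

The integer vector $X^0=T(f_0-f_*)$ has size $T$. So does $\bar X=\beta\,(9,\dots,9,3(k+2))$. Hence $\bar X=X^0+\sum_h\theta_hv_h$ for some reals $\theta_h$.

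Round each $\theta_h$ at random to a neighbouring integer, preserving its mean. The resulting integer vector $X$ has size $T$ and mean $\bar X$, and it satisfies
$$|X_h-\bar X_h|\le3,\qquad |X_*-\bar X_*|\le k+2 .$$
Since $1/3\le\beta\le2/3$, we have $0\le X_h\le9$ and $0\le X_*\le3(k+2)$. Choose the prescribed number of symbols of each size uniformly at random. The set obtained is exact and contains each symbol with probability $\beta$. ∎

### E. Proof of Theorem 3

*Restricting the codes.* Normalizing a code cannot increase $F$. By Lemma 1 and $C\le\ln n$, it suffices to consider the codes
$$q_y(x)=\frac{e^{-y(x)}}{\sum_{x'}e^{-y(x')}},\qquad y\in[0,Y]^n,\qquad Y=\lceil\alpha^{-1}\ln(2n)\rceil .$$
Their weights are at least $1/\mathrm{poly}(n)$. For $t>0$,
$$\mathbb D_{1+t}(\nu\|q_y)=\frac1t\ln\sum_x\nu(x)^{1+t}e^{ty(x)}+\ln\sum_xe^{-y(x)} .$$
For $t=0$, the first term is replaced by $\sum_x\nu(x)(y(x)+\ln\nu(x))$. In both cases the pay-off is convex in $y$, and its gradient has $\ell_1$ norm at most $2$.

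*Rounding the nominal distribution.* Let $K\ge2n$ be an integer with $K\alpha$ integral. Choose a distribution $\mu'$ with entries in $K^{-1}\mathbb Z$ and $\|\mu-\mu'\|_1\le n/K$.

Every point of either of the balls $\mathbb B_\mu(R)$ and $\mathbb B_{\mu'}(R)$ is within $n/K$ of the other ball, as one sees by moving it towards the other centre. For the codes $q_y$, such a change of source changes the pay-off by at most $\mathrm{poly}(n)K^{-1}\ln K$. This follows from the Lipschitz continuity of $u^{1+t}$ on $[0,1]$ when $t>0$, and from the modulus of continuity of $u\ln u$ when $t=0$.

Let $F'$ be the pay-off for $\mu'$. With $K=\varepsilon^{-1}\mathrm{poly}(n,\log(2/\varepsilon))$, we have $|F-F'|\le\varepsilon/4$ on all the codes $q_y$.

*Finding a worst source.* By Lemma 1, a worst source for $\mu'$ is specified by a receiver $i$, another symbol $p$, and a set $E\subseteq\Sigma\setminus\{i,p\}$ of symbols left unchanged. The remaining symbols are erased, and
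$$\nu(p)=1-\min\{1,\mu'(i)+\alpha\}-\mu'(E)\in[0,\mu'(p)].$$
Every source of this form is in the ball.

Fix $i$ and $p$. The term of $\Phi$ at $p$ depends only on the integer $K\mu'(E)\in\{0,\dots,K\}$, and the terms on $E$ are additive. The knapsack recursion finds the best $E$ for every value of this integer in $O(nK)$ operations. So a source within any $\varepsilon'>0$ of the worst is found in time $K\,\mathrm{poly}(L,\log(1/\varepsilon'))$.

*Minimizing.* The pay-off and gradient of this source give an approximate value and an approximate subgradient of $F'(q_y)$. They provide a weak separation oracle for the epigraph over the box, truncated above the maximum of $F'$.

Weak separation yields weak optimization with a number of oracle calls, and a precision in bits, polynomial in $n$ and $\log(2/\varepsilon)$ [14, Ch. 4]. We thus minimize $F'$ to within $\varepsilon/4$. Rounding the weights down to rationals with relative error at most $\varepsilon/10$ gives the required code. Its approximate value under $F'$ gives $C$ to within $\varepsilon$. ∎

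### F. Proof of Theorem 4

Order the symbols by nonincreasing $\mu$. We use the following exchange property: if $\mu(x)\ge\mu(y)$ and $\nu(x)<\nu(y)$, then interchanging $\nu(x)$ and $\nu(y)$ does not increase $\|\nu-\mu\|_1$.

*Few codes need to be tried.* The fixed-length code has $F\le\ln(Dn)$. By Lemma 1, an optimal integer code therefore has all lengths at most $H=\lceil\alpha^{-1}\log_D(2Dn)\rceil=O(\log n)$.

Suppose that $x$ precedes $y$ and $q(x)<q(y)$. Let $q'$ be $q$ with these two weights interchanged, and let $\nu$ be in the ball.

- If $\nu(x)\ge\nu(y)$, the rearrangement inequality gives $\Phi(\nu,q')\le\Phi(\nu,q)$.
- Otherwise $\Phi(\nu,q')=\Phi(\nu',q)$, where $\nu'$ is $\nu$ with the two entries interchanged. By the exchange property, $\nu'$ is in the ball.

Thus $G(q')\le G(q)$. Some optimal integer code consequently has nondecreasing lengths. There are at most $(n+1)^H$ such length vectors.

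*Few sources need to be tried.* Fix one of these codes and a worst source for it. Interchanging the probabilities of two symbols of equal length does not change $\Phi$. By the exchange property, some worst source is therefore nonincreasing within each class of equal length.

Its zero set is a final segment of each class, which leaves at most $(n+1)^H$ possibilities. By Lemma 1, this source is an extreme point. It is determined by its zero set, its receiver and its partly erased symbol, if there is one.

We enumerate these $O(n^2(n+1)^H)$ candidates, discard those outside the ball, and evaluate the rest to within $\varepsilon/2$. This gives $F(q)$ to within $\varepsilon/2$. Doing so for every nondecreasing length vector that satisfies the Kraft inequality, and returning the best, solves Problem 2 in time $n^{O(\log n)}L^{O(1)}$. ∎

## References

[1] T. Charalambous, C. D. Charalambous and S. Loyka, "Variable length lossless coding for variational distance class: An optimal merging algorithm," arXiv:1202.0136, 2012.

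[2] L. D. Davisson, "Universal noiseless coding," *IEEE Trans. Inf. Theory*, vol. 19, pp. 783–795, 1973.

[3] L. D. Davisson and A. Leon-Garcia, "A source matching approach to finding minimax codes," *IEEE Trans. Inf. Theory*, vol. 26, pp. 166–174, 1980.

[4] M. Drmota and W. Szpankowski, "Precise minimax redundancy and regret," *IEEE Trans. Inf. Theory*, vol. 50, pp. 2686–2707, 2004.

[5] M. B. Baer, "A general framework for codes involving redundancy minimization," *IEEE Trans. Inf. Theory*, vol. 52, pp. 344–349, 2006.

[6] S.-W. Ho and R. W. Yeung, "The interplay between entropy and variational distance," *IEEE Trans. Inf. Theory*, vol. 56, no. 12, 2010.

[7] C. D. Charalambous, I. Tzortzis, S. Loyka and T. Charalambous, "Extremum problems with total variation distance and their applications," *IEEE Trans. Autom. Control*, vol. 59, no. 9, 2014.

[8] M. B. Baer, F. Rezaei and C. D. Charalambous, "Minimum redundancy coding for uncertain sources," arXiv:1102.2678, 2011.

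[9] M. Kovačević, I. Stanojević and V. Šenk, "On the hardness of entropy minimization and related problems," arXiv:1207.1238, 2012; and "On the entropy of couplings," arXiv:1303.3235, 2013.

[10] D. Berend, P. Harremoës and A. Kontorovich, "Minimum KL-divergence on complements of $L_1$ balls," arXiv:1206.6544, 2012.

[11] T. van Erven and P. Harremoës, "Rényi divergence and Kullback-Leibler divergence," arXiv:1206.2459, 2012.

[12] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, Plenum, 1972.

[13] A. Abboud, K. Bringmann, D. Hermelin and D. Shabtay, "SETH-based lower bounds for Subset Sum and Bicriteria Path," *ACM Trans. Algorithms*, vol. 18, no. 1, 2022.

[14] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
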